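# Testing Overidentifying Restrictions with Many Endogenous Regressors and Heteroskedasticity: A Sharp Threshold and the Exact Power Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when the validity of many instruments can be tested if the endogenous regressors are also numerous. The answer depends on a single index $\kappa$, which aggregates the weakness of the instruments over all first-stage directions. In the Gaussian model we derive the exact maximin local power over all tests. It falls continuously to the significance level as $\kappa$ rises to one, and no test is uniformly consistent beyond that point. We construct a test, called the R test, that attains this envelope. It controls size whatever the strength of the instruments, allows heteroskedasticity of unknown form and more instruments than observations, and needs no consistent estimator of the structural coefficients. With $d$ regressors, it can detect violations whose squared size is smaller by a factor of order $\sqrt d$ than the minimized jackknife statistic requires.

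**JEL classification:** C12, C26, C55

**Keywords:** many endogenous regressors, many weak instruments, overidentification test, power envelope, phase transition.

## 1 Introduction

An overidentification test asks whether some coefficient vector makes the structural residual uncorrelated with every instrument. Since Sargan (1958) and Hansen (1982), the standard approach has been to estimate that vector and inspect the residual. Fan, Guo and Mei (2022, FGM hereafter) carry this approach to high-dimensional heteroskedastic data with one endogenous regressor. They observe that jackknife tests need a fixed number of regressors. They also suggest that high-dimensional endogenous variables could be handled once a satisfactory estimator of their coefficients is available.

That suggestion raises a basic question. Each additional weakly instrumented regressor gives the fitted model another direction in which to absorb a violation. How much first-stage information is needed before instrument validity can be tested at all, and how much power is then available?

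The many-instrument tests of Anatolyev and Gospodinov (2011), Chao et al. (2014), Kolesár (2018) and Carrasco and Doukali (2022) keep the number of endogenous regressors fixed. So do the recent tests of Wang, Chan and Ye (2025) and Sunada, Matsushita and Otsu (2026). This paper answers the question when that number grows.

**Main Results.** Let there be $K$ instruments and $d-1$ regressors, with $d^2=o(n\wedge K)$. Let $\lambda_0\le\dots\le\lambda_{d-1}$ be the eigenvalues of the joint concentration matrix of the outcome and the regressors, divided by $\sqrt K$. Valid instruments imply $\lambda_0=0$, and the other eigenvalues measure instrument strength. In a homoskedastic Gaussian model with $\lambda_1\to\infty$, we show that the maximin local power at level $\alpha$ is

$$
\Phi\Big(\lambda_0\sqrt{(1-\kappa)_+/2}-z_\alpha\Big),\qquad \kappa=\sum_{j\ge1}\lambda_j^{-2}. \tag{1}
$$

If $\kappa<1$, every violation with $\lambda_0\to\infty$ is detectable. If $\kappa>1$, no test is uniformly consistent, even when $\lambda_0\to\infty$. Testability can therefore fail although each first-stage direction satisfies the condition $\lambda_j\to\infty$, which governs the one-regressor problem in Mikusheva and Sun (2022).

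The R test attains (1). For general sub-Gaussian data with heteroskedasticity, it has uniformly valid size without any identification condition. Its power has an explicit limit, in which $\kappa$ becomes the top eigenvalue of a linear map on matrices.

**Contributions.** First, we give the exact threshold and power envelope for this testing problem. Second, to our knowledge, we give the first overidentification test that is valid with a growing number of endogenous regressors, arbitrarily weak instruments and general heteroskedasticity. Third, we show that the jackknife's zero diagonal is the wrong centering when regressors are numerous, and we replace it by a diagonal that solves a fixed-point equation. Under the conditions of our power theorem, the test has exact limiting size without the variance enlargement used by FGM.

**Other Related Literature.** Guggenberger, Kleibergen and Mavroeidis (2019) and Hoekstra and Windmeijer (2026) improve minimum-eigenvalue tests by conditioning on one other eigenvalue. Their results concern fixed dimensions and homoskedastic or Kronecker covariance. The latter paper notes that using more eigenvalues could matter as the dimension grows.

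Several of our ideas come from random matrix theory. The transition at $\kappa=1$ is of the type found by Baik, Ben Arous and Péché (2005). For deformed Wigner matrices, Capitaine et al. (2011) give the corresponding condition for an eigenvalue to separate from the bulk. Our fixed-point equation inverts the matrix Dyson equation (Helton, Rashidi Far and Speicher, 2007; Ajanki, Erdős and Krüger, 2019). Under homoskedasticity it is related to the eigenvalue correction of Lawley (1956). We analyze it by a discrete version of the method of characteristics (von Soosten and Warzel, 2019). The second-moment argument for Theorem 3(ii) follows the literature on spiked models, such as Perry et al. (2018).

**Notations.** We write $|u|$ for the Euclidean norm, and $\|A\|$, $\|A\|_F$, $\|A\|_*$ for the operator, Frobenius and nuclear norms. Symmetric matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and the semidefinite order $\preceq$. The identity map on matrices is $\mathrm{Id}$. We put $m=n\wedge K$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. The constant $C$ may change between lines. "W.p.a.1" means with probability approaching one.

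Section 2 constructs the test, Section 3 states the theorems, and Section 4 concludes. All proofs are in the Appendices.

## 2 Methodology

### 2.1 The Model and Problem Formulation

We observe an outcome $Y_i$, regressors $D_i\in\mathbb R^{d-1}$ with $d\ge2$, and instruments $Z_i\in\mathbb R^K$. Exogenous covariates may be listed in both $D_i$ and $Z_i$; Remark 1 treats the case where they outnumber the observations. The null hypothesis is

$$
H_0:\quad \mathbb E[Z_i(Y_i-D_i^\top\beta)]=0\ \text{ for some }\beta\in\mathbb R^{d-1}. \tag{2}
$$

No model is imposed on the first stage. Put

$$
W_i=(Y_i,D_i^\top)^\top,\quad \Sigma=\mathbb E[W_iW_i^\top]\succ0,\quad M=\mathbb E[Z_iW_i^\top],\quad \Lambda=\frac{n}{\sqrt K}M^\top M .
$$

Let $\lambda_0\le\dots\le\lambda_{d-1}$ be the eigenvalues of $\Sigma^{-1}\Lambda$. Then

$$
\lambda_0=\frac n{\sqrt K}\inf_\beta\frac{|\mathbb E[Z_i(Y_i-D_i^\top\beta)]|^2}{\mathbb E(Y_i-D_i^\top\beta)^2},
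$$

which vanishes under (2). With one regressor and orthonormal instruments, the minimum of the numerator is the quantity $Q$ of FGM.

The test will be invariant to invertible linear transformations of $W_i$. **We therefore state all population quantities and assumptions in coordinates where $\Sigma=I$.** Let $b_0,\dots,b_{d-1}$ be orthonormal eigenvectors of $\Lambda$, and put

$$
b=b_0,\qquad \Pi=bb^\top,\qquad G_\perp=\sum_{j\ge1}\lambda_j^{-1}b_jb_j^\top\quad(\text{when }\lambda_1>0).
$$

Heteroskedasticity enters through the linear map

$$
S[A]=K^{-1}\,\mathbb E\big[(Z_1^\top Z_2)^2\,(W_2^\top AW_2)\,W_1W_1^\top\big].
$$

On symmetric matrices, $S$ is self-adjoint and positive semidefinite, and it preserves the order $\preceq$. For $G\succeq0$, let $\kappa(G)$ be the largest eigenvalue of

$$
T_G[A]=G^{1/2}S[G^{1/2}AG^{1/2}]G^{1/2}.
$$

The **weakness index** is $\kappa=\kappa(G_\perp)$. When $\kappa<1$, define

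$$
v=\sum_{j\ge0}\big\langle\Pi,\,S(\mathcal GS)^j[\Pi]\big\rangle,\qquad \mathcal G[A]=G_\perp AG_\perp . \tag{3}
$$

In the homoskedastic benchmark $S[A]=\operatorname{tr}(A)I$, these reduce to $\kappa=\sum_{j\ge1}\lambda_j^{-2}$ and $v=1/(1-\kappa)$.

### 2.2 Estimation of the Inverse Concentration Matrix

Let $\widehat\Sigma=n^{-1}\sum_iW_iW_i^\top$. Unbiased estimators of $\Lambda$ and $S$ are

$$
H=\frac{\sum_{i\ne j}(Z_i^\top Z_j)W_iW_j^\top}{(n-1)\sqrt K},\qquad
\widehat S[A]=\frac{\sum_{i\ne j}(Z_i^\top Z_j)^2(W_j^\top AW_j)W_iW_i^\top}{n(n-1)K}.
$$

Fitting $\beta$ requires a matrix inverse, and inversion destroys unbiasedness. Proposition B1 shows, in an averaged sense, that $G=\Lambda^{-1}$ is approximated by $(H+S[G])^{-1}$. For $t\ge0$ we therefore let $\widehat G_t$ be any positive definite solution of

$$
G^{-1}=H+t\widehat\Sigma+\widehat S[G]. \tag{4}
$$

The last term restores a diagonal to the jackknife sum, with a separate weight for each observation. Equation (4) is the first-order condition for minimizing

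$$
\langle H+t\widehat\Sigma,G\rangle+\tfrac12\langle G,\widehat S[G]\rangle-\log\det G. \tag{5}
$$

A minimizer exists w.p.a.1, and our results hold for any measurable choice of solutions.

### 2.3 The R Test

The test is named after the resolvent in (4). Let $\widehat P$ be the projector onto a top eigenvector of $\widehat G_0^{1/2}\widehat\Sigma\widehat G_0^{1/2}$. Define

$$
\widehat T[A]=\widehat G_0^{1/2}\widehat S\big[\widehat G_0^{1/2}A\widehat G_0^{1/2}\big]\widehat G_0^{1/2},\qquad
\widehat\omega=\big\langle\widehat P,(\mathrm{Id}+\widehat T)^{-1}[\widehat P]\big\rangle .
$$

The asymptotically normal statistic is $(2\widehat\omega-1)/\sqrt{2\widehat\omega(1-\widehat\omega)}$. With no regressors, it reduces to an identity-weighted jackknife Anderson–Rubin statistic (Crudu, Mellace and Sándor, 2021; Mikusheva and Sun, 2022). Comparing it with $z_\alpha$ gives the rejection condition

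$$
\widehat\omega>\frac12+\frac{z_\alpha}{2\sqrt{2+z_\alpha^2}} . \tag{6}
$$

Two further conditions protect the size when the instruments are too weak. Let $\widehat g_{t,1}\ge\widehat g_{t,2}\ge\cdots$ be the eigenvalues of $\widehat\Sigma\widehat G_t$. For tuning parameters $L$ and $\tau$, we require

$$
\sum_j\widehat g_{t,j}^{\,2}\le L\quad\text{for all integers }t\in[\tau,m^{1/4}], \tag{7}
$$

$$
\widehat g_{\tau,2}\le\tau^{-2}. \tag{8}
$$

The R test sets $\mathcal R_n(\alpha)=1$ if all these quantities are defined and (6)–(8) hold. Otherwise $\mathcal R_n(\alpha)=0$.

## 3 Theoretical Justifications of the R Test

The dimensions and the distribution of the data may depend on $n$. The level $\alpha\in(0,1)$ is fixed.

**Assumption 1.** The pairs $(W_i,Z_i)$ are i.i.d. For a constant $C_0$ and all vectors $a,u$, the sub-Gaussian norms satisfy $\|a^\top Z_i\|_{\psi_2}\le C_0|a|$ and $\|u^\top W_i\|_{\psi_2}\le C_0|u|$.

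**Assumption 2.** For a constant $c_0>0$ and all unit vectors $u,w$, we have $u^\top S[ww^\top]u\ge c_0$.

**Assumption 3 (Asymptotic Regime).** $d^2=o(m)$.

**Assumption 4 (Tuning Parameters).** $L>0$ is fixed, and $\tau$ is an integer with $\tau\to\infty$ and $\tau\le\log m$.

Assumption 2 holds if the matrices $\mathbb E[Z_iZ_i^\top(u^\top W_i)^2]$ have eigenvalues bounded away from zero. There is no upper bound on $K$, no sparsity condition, and no conditional moment restriction.

**Theorem 1.** *Suppose Assumptions 3 and 4 hold, and let $a_n\downarrow0$. Let $\mathcal P_n$ contain all distributions satisfying Assumptions 1 and 2 with $\lambda_0\le a_n$, including those that satisfy $H_0$. Then*

$$
\limsup_{n\to\infty}\ \sup_{\mathcal P_n}\ \Pr\{\mathcal R_n(\alpha)=1\}\le\alpha .
$$

**Theorem 2.** *Suppose Assumptions 1–4 hold, $\lambda_1/\tau^4\to\infty$, $\limsup\kappa<1$, and $\limsup\|G_\perp\|_F^2/(1-\kappa)<L$. Then*

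$$
\Pr\{\mathcal R_n(\alpha)=1\}-\Phi\Big(\frac{\lambda_0}{\sqrt{2v}}-z_\alpha\Big)\to0 .
$$

*Here $v$ is bounded and bounded away from zero. In particular, the limit is $\alpha$ under $H_0$ and one if $\lambda_0\to\infty$.*

Lemma B3 gives $\|G_\perp\|_F^2\le\kappa/c_0$. Thus every sequence with $\lambda_1\to\infty$ and $\limsup\kappa<1$ is covered when $L$ is large and $\tau$ grows slowly.

For optimality, consider the laws $\mathbb P_M$ given by

$$
W_i\sim N(0,I_d),\qquad Z_i\mid W_i\sim N(MW_i,I_K),\qquad\|M\|\le1 .
$$

These are jointly Gaussian, so they are linear IV models with homoskedastic normal reduced forms. Given $0\le\ell_0\le\dots\le\ell_{d-1}\le n/(2\sqrt K)$, let $\mathcal N(\ell)$ contain the laws $\mathbb P_M$ with $|\lambda_j-\ell_j|\le(d/K)^{1/4}\ell_j$ for every $j$. This class fixes the strengths and the size of the violation up to factors $1+o(1)$. It leaves all directions, including $\beta$, unrestricted.

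**Theorem 3.** *Suppose Assumption 3 holds, $\ell_1\to\infty$, and $\sum_{j\ge1}\ell_j^{-2}\to\bar\kappa\in[0,\infty]$. Let $\phi_n$ be any tests with asymptotic level $\alpha$ uniformly over the laws $\mathbb P_M$ that satisfy $H_0$.*

*(i) If $\ell_0\to\bar\lambda<\infty$, then*

$$
\limsup_n\ \inf_{\mathcal N(\ell)}\mathbb E\phi_n\le\Phi\Big(\bar\lambda\sqrt{(1-\bar\kappa)_+/2}-z_\alpha\Big).
$$

*(ii) If $\bar\kappa>1$, then for any sequence $\ell_0\le\ell_1$,*

$$
\limsup_n\ \inf_{\mathcal N(\ell)}\mathbb E\phi_n\le1-(1-\alpha)^2\sqrt{1-1/\bar\kappa}.
$$

*(iii) Suppose $\bar\kappa<1$ and Assumption 4 holds with $L>\bar\kappa/(1-\bar\kappa)$ and $\tau^4=o(\ell_1)$. Then the R test attains the bound in (i). If $\ell_0\to\infty$, its power tends to one uniformly over $\mathcal N(\ell)$.*

So the robustness of the R test costs no asymptotic maximin power in the Gaussian model.

**Remark 1 (More covariates than observations).** Let $X_i\in\mathbb R^{p_x}$ be a sub-Gaussian vector of exogenous covariates, and let $\bar W_i=W_i-\Theta^\top X_i$ be the population regression residual. The null with covariates implies $\lambda_0=0$ for $(\bar W_i,Z_i)$. Suppose this pair satisfies Assumptions 1–3 and $\mathbb E[\bar W_i\bar W_i^\top]$ has eigenvalues bounded above and below. Suppose also that an independent sample gives $\|\widehat\Theta-\Theta\|^2=o_p(1\wedge\sqrt K/n)$.

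Conditionally on $\widehat\Theta$, using estimated residuals changes $M$, $\Sigma$ and the form in Assumption 2 by $O(\|\widehat\Theta-\Theta\|)$. The assumptions therefore persist with other constants, and $\lambda_0=o_p(1)$ under the null. Theorem 1 then gives size control. For $s$-sparse columns of $\Theta$, the usual Lasso rate suffices when $ds\log p_x=o(n\wedge\sqrt K)$.

**Comparison to Existing Methods.** Minimizing the jackknife criterion over $\beta$ creates a negative bias of order at least $\sum_{j\ge1}\lambda_j^{-1}$. Appendix A shows that the resulting test has power tending to zero when this sum dominates $1+\lambda_0$. For example, let $\lambda_j=c\sqrt d$ for $j\ge1$ in the Gaussian model, with $c>1$ and $d\to\infty$. That test needs $\lambda_0$ of order $\sqrt d$, whereas the R test has nontrivial power at $\lambda_0$ of order one.

The R test does not rest on consistent estimation. In the Gaussian model, the proof of Proposition B4 shows that the squared cosine between the fitted direction and $b$ tends to $1-\kappa$. The test stays optimal even when this limit is close to zero.

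## 4 Conclusion

With many endogenous regressors, the testability of instrument validity depends on weakness accumulated over all first-stage directions. In the Gaussian model the threshold is $\kappa=1$ and the best local power is (1). The R test attains this power and remains valid under heteroskedasticity and weak identification.

The theory has limits. It requires $d^2=o(n\wedge K)$ and sub-Gaussian data, which excludes many group-dummy designs. Optimality is proved in the Gaussian model for violations in unrestricted directions. Tests that exploit sparsity, such as those of FGM, may do better against sparse violations. We have not studied finite-sample performance.

# Appendices

## A Power Analysis of Alternative Tests

Consider the minimized jackknife criterion

$$
J_n=\min_{u\ne0}\frac{u^\top Hu}{u^\top\widehat\Sigma u}.
$$

This is the HLIM criterion of Hausman et al. (2012) with identity weighting of the instruments. The corresponding studentized statistic in the style of Chao et al. (2014), centered at zero, has the sign of $J_n$.

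**Proposition A1.** *Suppose Assumptions 1–3 hold, $\lambda_1\to\infty$, $\limsup\kappa<1$, and $1+\lambda_0=o(\sum_{j\ge1}\lambda_j^{-1})$. Then $J_n\to-\infty$ in probability. Hence any test that rejects only when $J_n>0$ has power tending to zero.*

The proof is in B.5.

## B Proofs

Assumptions 1–3 are maintained, and $\Sigma=I$. Put

$$
\bar d=d\vee m^{1/3},\qquad \epsilon=\sqrt{\bar d/m},\qquad \rho=\epsilon\sqrt{\bar d}.
$$

Then $\rho\to0$, $1/\bar d\le\epsilon$ and $m^{1/4}\epsilon=\sqrt\rho$.

### B.1 Preliminary Propositions

**Seminorms.** Let $V_l$ run over the $K^2$ matrices $K^{-1/2}\mathbb E[Z_{1a}Z_{1a'}W_1W_1^\top]$. Then $S[A]=\sum_l\langle V_l,A\rangle V_l$. Define

$$
S'[A]=\sum_lV_lAV_l,\qquad\|A\|_S^2=\langle A,S[A]\rangle.
$$

**Lemma B1.** $\sum_lV_l^2\preceq CI$.

Call a seminorm *admissible* if $\|A\|_\circ^2=\sum_l\langle B_l,A\rangle^2$ for nonrandom symmetric $B_l$ with $\sum_lB_l^2\preceq CI$. Examples are $\|A\|_S$ and $|\operatorname{tr}(BA)|$ with $\|B\|\le C$. Cauchy–Schwarz and the spectral decomposition give

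$$
\|S[A]\|\le C\|A\|_S,\quad\|A\|_\circ\le C\|A\|_*,\quad\|S'[A]\|\le C\|A\|,\quad\|S'[A]\|_F\le C\|A\|_F. \tag{B1}
$$

**A martingale.** Let $F_i=Z_iW_i^\top-M$ and $N_k=(n-1)M+\sum_{i<k}F_i$. Define

$$
\Delta_k=\frac{N_k^\top F_k+F_k^\top N_k}{(n-1)\sqrt K},\quad H_k=\Lambda+\sum_{i\le k}\Delta_i,\quad t_k=\frac{k(k-1)}{n(n-1)},\quad\delta_k=t_k-t_{k-1}.
$$

Then $H_k$ is a martingale with $H_n=H$. Write $\mathbb E_{k-1}$ for expectation given the first $k-1$ observations.

**Lemma B2.** *The following hold w.p.a.1, simultaneously for all symmetric $A,B$.*

*(i) $\|\widehat\Sigma-I\|\le C\epsilon$ and $|\langle A,(\widehat S-S)[B]\rangle|\le C\epsilon\|A\|_*\|B\|_*$.*

*(ii) If $\|\Lambda\|\le\sqrt{\bar d}$, then for all $k$ we have $\|N_k\|^2\le CnK$ and*

$$
\big|\mathbb E_{k-1}\langle A,\Delta_k\rangle\langle B,\Delta_k\rangle-2\delta_k\langle A,S'[B]\rangle\big|\le C\epsilon\|A\|_*\|B\|_*/n, \tag{B2}
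$$

$$
\big\|\mathbb E_{k-1}[\Delta_kA\Delta_k]-\delta_k(S[A]+S'[A])\big\|\le C\epsilon\|A\|_*/n. \tag{B3}
$$

For $\kappa(G)<1$, define $\chi(G)=\langle G,(\mathrm{Id}-T_G)^{-1}[G]\rangle$.

**Lemma B3.** *The function $\kappa(\cdot)$ is increasing in the order $\preceq$ and homogeneous of degree two. For $x\ge0$,*

$$
c_0\|G\|_F^2\le\kappa(G)\le C\|G\|_F^2,\qquad\kappa(G+x\Pi)\le\kappa(G)+Cx(x+\|G\|).
$$

*If $G\succ0$ and $\kappa(G)<1$, then*

$$
\frac{\kappa(G)}{C(1-\kappa(G))}\le\chi(G)\le\frac{\|G\|_F^2}{1-\kappa(G)},
$$

*and there is $U\succeq I$ with $U=I+S[GUG]$ and $\operatorname{tr}(GUG)=\chi(G)$.*

Lemmas B1, B2(ii) and B3 use neither $\Sigma=I$ nor Assumption 2, except for the inequality containing $c_0$.

**The resolvent.** For nonrandom $G\succ0$, put

$$
R_k=(G^{-1}+H_k-\Lambda+t_kS[G])^{-1},\qquad\nu(G)=\operatorname{tr}G^4+\epsilon .
$$

**Proposition B1.** *Fix $\eta>0$ and an admissible seminorm. There are constants $C,\zeta_0>0$ and events $\mathcal E_n$ with $\Pr(\mathcal E_n)\to1$, none depending on $G$, with the following properties. Let $n$ be large, $G^{-1}\succeq\Lambda$ and $\kappa(G)\le1-\eta$.*

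*(a) Let $0<\zeta\le\zeta_0$. On $\mathcal E_n$, outside an event of probability $C\nu(G)/\zeta^2$, all $k$ satisfy*

$$
R_k\succ0,\quad\|R_k\|_F\le C,\quad\operatorname{tr}R_k^4\le\zeta^2,\quad\|R_k-G\|_\circ\le C(\zeta+\rho),
$$

*and $\big|\|R_n\|_F^2-\chi(G)\big|\le C(\sqrt\zeta+\rho)$.*

*(b) Suppose $\|G\|\to0$. For a nonrandom unit vector $u$, put $x_k=u^\top R_ku$ and $y_k=R_ku/x_k$. Then $\max_k|x_k/x_0-1|=o_p(1)$. If also $\nu(G)=O(x_0^4)$ and $\sum_k\delta_k\|y_{k-1}y_{k-1}^\top\|_S^2$ converges in probability to a constant $\bar v>0$, then $1/x_n-1/x_0\to_dN(0,2\bar v)$.*

We include the event of Lemma B2(i) in $\mathcal E_n$.

**Schur complements.** Suppose the compression of a symmetric matrix $A$ to $b^\perp$ is positive definite. Let $R_\perp$ be its inverse, extended by zero, and put $y=b-R_\perp Ab$ and $q=y^\top Ay$. Call $(R_\perp,y,q)$ the *triple* of $A$. We have $A\succ0$ exactly when $q>0$, and then $A^{-1}=R_\perp+yy^\top/q$. If $\|R_\perp\|\|B\|<1$, the triple of $A+B$ satisfies

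$$
\begin{aligned}
R_\perp'&=R_\perp-R_\perp BR_\perp+R_\perp BR_\perp'BR_\perp,\\
y'&=y-R_\perp'By,\qquad q'=q+y^\top By-y^\top BR_\perp'By .
\end{aligned} \tag{B4}
$$

**Proposition B2.** *Suppose $\lambda_0=O(1)$, $\lambda_1\to\infty$ and $\limsup\kappa<1$. The triple of $H+S[G_\perp]$ exists w.p.a.1, with $\|R_\perp\|=o_p(1)$ and $\|R_\perp\|_F+|y|=O_p(1)$. For any admissible seminorm,*

$$
\|R_\perp-G_\perp\|_\circ+\|yy^\top-R_\perp S[\Pi]R_\perp-\Pi\|_\circ=o_p(1).
$$

*Moreover, $y^\top S[\Pi]y=v+o_p(1)$ and $(q-\lambda_0)/\sqrt{2v}\to_dN(0,1)$.*

**Proposition B3.** *Fix $C_1$. There are $C,\zeta_0>0$ such that the following holds on $\mathcal E_n$ for large $n$ and all $t\in[0,m^{1/4}]$. Equation (4) has a solution. If $R\succ0$, $\|R\|_F\le C_1$ and $\|R^{-1}-H-tI-S[R]\|\le\zeta\le\zeta_0$, then every solution satisfies*

$$
\|\widehat G_t-R\|_*+\|\widehat G_t^{-1}-R^{-1}\|\le C(\zeta+\sqrt\rho).
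$$

**Proposition B4.** *If $\lambda_1\to\infty$ and $\limsup\kappa<1$, the probability of (6) is $\Phi(\lambda_0/\sqrt{2v}-z_\alpha)+o(1)$.*

### B.2 Proofs of Theorems in Section 3

Let $G_t=(\Lambda+tI)^{-1}$. For $G=G_t$ we have $R_n^{-1}-H-tI-S[R_n]=S[G_t-R_n]$. If $\kappa(G_t)\le1-\eta$ and $\zeta$ is small, Propositions B1(a) and B3 therefore give

$$
\|\widehat G_t^{-1}-R_n^{-1}\|+\big|\|\widehat G_t\|_F^2-\chi(G_t)\big|\le C(\sqrt\zeta+\sqrt\rho) \tag{B5}
$$

on $\mathcal E_n$, outside an event of probability $C\nu(G_t)/\zeta^2$. Also, on $\mathcal E_n$ the $\widehat g_{t,j}$ equal the eigenvalues of $\widehat G_t$ up to factors $1+O(\epsilon)$.

#### B.2.1 Proof of Theorem 1

By Lemma B3, choose $\eta>0$ such that $\kappa(G)\in[1-2\eta,1)$ implies $\chi(G)\ge L+1$. Take any sequence in $\mathcal P_n$. After passing to a subsequence, one of three cases holds for all $n$.

**Case I: $\kappa(G_\tau)>1-\eta$.** At $t=\lfloor m^{1/4}\rfloor$ we have $\kappa(G_t)\le Cd/t^2\to0$. For $t\ge\tau$ we have $\kappa(G_t)\le(1+1/\tau)^2\kappa(G_{t+1})$. Hence some integer $t\in[\tau,m^{1/4}]$ has $\kappa(G_t)\in[1-2\eta,1-\eta]$. At this point $\nu(G_t)\le C\tau^{-2}+\epsilon\to0$. By (B5), condition (7) fails w.p.a.1.

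**Case II: $\kappa(G_\tau)\le1-\eta$ and $\lambda_1\le\tau^{3/2}$.** On the span of $b_0,b_1$ we have $u^\top G_\tau u\ge|u|^2/(2\tau^{3/2})$. Apply Proposition B1(b) to the directions of a $G_\tau$-orthonormal basis of this plane and of its sum. Polarization gives $u^\top R_nu=(1+o_p(1))u^\top G_\tau u$ uniformly on the plane. By (B5), the same holds for $\widehat G_\tau$. Thus (8) fails w.p.a.1.

**Case III: $\kappa(G_\tau)\le1-\eta$ and $\lambda_1>\tau^{3/2}$.** Here $G_\perp\preceq(1+\tau^{-1/2})G_\tau$, so $\limsup\kappa<1$. By Proposition B4, the probability of (6) tends to $\alpha$. ∎

#### B.2.2 Proof of Theorem 2

The terms of (3) are nonnegative, and $c_0\le\|\Pi\|_S^2\le v\le\|\Pi\|_S^2/(1-\kappa)$. By Proposition B4, it remains to show that (7) and (8) hold w.p.a.1.

For $t\ge\tau$ we have $G_t\preceq G_\perp+\Pi/\tau$. Lemma B3 gives an $\eta>0$ with $\kappa(G_t)\le1-\eta$ and $\chi(G_t)\le L-\eta$ for all such $t$ and large $n$. Moreover,

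$$
\sum_{\tau\le t\le m^{1/4}}\nu(G_t)\le C\sum_{t\ge\tau}t^{-2}+m^{1/4}\epsilon\to0 .
$$

A union bound in (B5), with a small fixed $\zeta$, proves (7).

Next apply Proposition B1 to $G^\circ=(\Lambda+\tau I+\lambda_1\Pi)^{-1}\preceq G_\tau$. Its resolvent satisfies $\|R_n^\circ\|=O_p(\lambda_1^{-1/2}+\epsilon^{1/4})=o_p(\tau^{-2})$. Since $S[G_\tau]\succeq S[G^\circ]$, (B5) gives

$$
\widehat G_\tau^{-1}\succeq(R_n^\circ)^{-1}-\lambda_1\Pi-o_p(1)I .
$$

As $\Pi$ has rank one, (8) follows by interlacing. ∎

#### B.2.3 Proof of Theorem 3

**Step I. Part (iii).** Under $\mathbb P_M$,

$$
\mathbb E[Z_1Z_1^\top\,W_1^\top AW_1]=\operatorname{tr}(A)(I+MM^\top)+2MAM^\top.
$$

Hence $\operatorname{tr}(A)I\preceq S[A]\preceq(1+Cd/K)\operatorname{tr}(A)I$ for $A\succeq0$. Assumptions 1 and 2 hold, and $\kappa\to\bar\kappa$ and $v\to1/(1-\bar\kappa)$ uniformly on $\mathcal N(\ell)$. Theorem 2 gives (iii).

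**Step II. Reduction to a covariance model.** Let $\mathbf W$ be the $n\times d$ data matrix. Choose $n'=(1+o(1))n$ such that $\mathbf W^\top\mathbf W\preceq n'I$ w.p.a.1. Suppose we observe $\Xi=\sqrt{n'}M+E$, where $E$ has independent standard normal entries. Draw $\mathbf W$ and an $n\times K$ standard normal matrix $E'$ independently. On the preceding event,

$$
\mathbf W\Xi^\top/\sqrt{n'}+(I-\mathbf W\mathbf W^\top/n')^{1/2}E'
$$

has the conditional law of the instrument matrix. It therefore suffices to bound randomized tests based on $\Xi$. The factor $n'/n$ does not affect $\bar\lambda$ or $\bar\kappa$, and we absorb it into $\ell$.

For $0\preceq\Lambda^*\preceq\operatorname{diag}(\ell)$, give $\sqrt{n'}M$ independent $N(0,\Lambda^*/\sqrt K)$ rows. The realized $\Lambda$ lies between $(1\pm O_p(\sqrt{d/K}))\Lambda^*$, and $\|M\|\le1$ w.p.a.1. The rows of $\Xi$ are independent $N(0,I+\Lambda^*/\sqrt K)$.

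Average the test over $\Xi\mapsto\Xi O$, with $O$ uniformly distributed on the orthogonal group, and call the result $\phi$. A randomly rotated null vector has a nonzero first coordinate almost surely. Thus $\mathbb E\phi\le\alpha+o(1)$ uniformly over singular $\Lambda^*$. At $\Lambda^*=\operatorname{diag}(\ell)$, $\mathbb E\phi$ is at least the minimal power over $\mathcal N(\ell)$, up to $o(1)$.

**Step III. Part (ii).** Let $k=\sum_{j\ge1}\ell_j^{-2}$ and $w=(0,\pm\ell_1^{-1/2},\dots,\pm\ell_{d-1}^{-1/2})^\top$, with independent fair signs. The matrix $\operatorname{diag}(\ell)-ww^\top/k$ is positive semidefinite and singular. Let $\mathcal L$ be the likelihood ratio of this null mixture with respect to $\Lambda^*=\operatorname{diag}(\ell)$.

For an independent copy $w'$, put $x=w^\top(I+\Lambda^*/\sqrt K)^{-1}w'$. This is a Rademacher sum with variance at most $k$, and $x^2\le dk$. Gaussian integration gives

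$$
\mathbb E\mathcal L^2=\mathbb E\Big(1-\frac{x^2}{k^2K}\Big)^{-K/2}
\le\mathbb E\exp\Big\{\frac{x^2}{2k(k-d/K)}\Big\}\le\Big(1-\frac1{k-d/K}\Big)^{-1/2}.
$$

By Cauchy–Schwarz, $(1-\alpha-o(1))^2\le\mathbb E\mathcal L^2\cdot\mathbb E(1-\phi)$. This proves (ii).

**Step IV. Limit theory for part (i).** First let $\bar\kappa<1$. Take $\Lambda^*=\operatorname{diag}(\lambda,\ell_1,\dots,\ell_{d-1})$ for any sequence $\lambda\in[0,\ell_0]$. Write

$$
H^*=\frac{\Xi^\top\Xi-KI}{\sqrt K}=\begin{pmatrix}h&g^\top\\g&B\end{pmatrix},\qquad\theta=\sum_{j\ge1}\ell_j^{-1}=O(\sqrt d),
$$

$$
R=(B+\theta I)^{-1},\qquad z=Rg,\qquad q=h+\theta-g^\top z .
$$

For a scalar $x$, put $\tilde x=x/(1+x/\sqrt K)$. Let $\Gamma=\operatorname{diag}\{(\tilde\ell_j-\tilde\lambda)^{-1}\}_{j\ge1}$. Since $d/\sqrt K\to0$,

$$
\|\Gamma\|\to0,\qquad\|\Gamma\|_F=O(1),\qquad\operatorname{tr}\Gamma=\theta+\lambda\bar\kappa+o(1).
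$$

We claim that $R\succ0$ w.p.a.1 and

$$
\|R\|_F+|z|=O_p(1),\qquad\operatorname{tr}(\Gamma R)\to_p\bar\kappa,\qquad q-\lambda\to_dN\Big(0,\frac2{1-\bar\kappa}\Big). \tag{B6}
$$

Take $\lambda=0$ and condition on $\mu=\sqrt{n'}M$, so that $b$ is the first coordinate vector. Consider an auxiliary sample of size $n^*$ from $\mathbb P_{\mu/\sqrt{n^*}}$. As $n^*\to\infty$ with $K,d,\mu$ fixed, its matrix $H$ converges in law to $H^*$, and $S[A]\to\operatorname{tr}(A)I$. Also, $\operatorname{tr}G_\perp=\theta\{1+O_p(\sqrt{d/K})\}=\theta+o_p(1)$.

Taking $n^*$ large enough, we can thus couple $H+S[G_\perp]$ and $H^*+\theta I$ within $o_p(1)$ in operator norm. Proposition B2 and (B4) give (B6). For general $\lambda$, multiply the first column of $\Xi$ by $\sqrt s$, where $s=1+\lambda/\sqrt K$. This leaves $R$ unchanged, multiplies $z$ by $\sqrt s$, and replaces $q$ by $sq+\lambda+(1-s)\theta$. The claim follows.

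**Step V. An identity for invariant tests.** The density of $\Xi$ is $\exp\{\operatorname{tr}(\tilde\Lambda^*H^*)/2\}$ times a rotation-invariant function, where $\tilde\Lambda^*=\operatorname{diag}(\tilde\lambda,\tilde\ell_1,\dots)$. Let $\partial_j$ denote differentiation along rotations in the plane of coordinates $0$ and $j$, oriented so that

$$
\partial_jh=2g_j,\qquad\partial_jg=(B-hI)e_j,\qquad\partial_jB=-e_jg^\top-ge_j^\top .
$$

Here $e_j$ is a coordinate vector. Since $\phi$ is invariant, a change of variables gives

$$
\mathbb E\big[\phi\{\partial_jf-(\tilde\ell_j-\tilde\lambda)g_jf\}\big]=0 \tag{B7}
$$

for smooth $f$ with $f$ and $\partial_jf$ bounded. Direct differentiation yields

$$
\partial_jz=e_j-qRe_j+z_jz,\qquad\partial_jq=2qz_j,\qquad\partial_j\operatorname{tr}R^2=4(R^2z)_j .
$$

Fix $C_2$ and a smooth $\psi_0:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Set $\psi=\psi_0\{(\operatorname{tr}R^2+|z|^2+q^2)/C_2\}$ when $R\succ0$, and $\psi=0$ otherwise. This function is smooth, and the vector $(\partial_j\psi)_j$ has bounded norm.

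Apply (B7) to $f=\psi\cdot(\Gamma z)_j$ and sum over $j$. The terms $z^\top\Gamma z$ and $\sum_j(\Gamma z)_j\partial_j\psi$ are $O(\|\Gamma\|)$ on the support of $\psi$. We obtain

$$
\mathbb E\big[\phi\psi\{\operatorname{tr}\Gamma-q\operatorname{tr}(\Gamma R)-g^\top z\}\big]=o(1).
$$

Both $q$ and $\operatorname{tr}(\Gamma R)$ are bounded on that support. Substituting $g^\top z=h+\theta-q$ and using (B6) gives

$$
\mathbb E[\phi\psi(h-\lambda)]=(1-\bar\kappa)\,\mathbb E[\phi\psi(q-\lambda)]+o(1). \tag{B8}
$$

**Step VI. The envelope.** Let $p_n(\lambda)=\mathbb E\phi$. Differentiating the density gives $p_n'(\lambda)=\mathbb E[\phi(h-\lambda)]/(2s^2)$, and $h$ is bounded in $L^2$.

Put $\mathcal I=\Phi'\circ\Phi^{-1}$. For a standard normal $\xi$ and any random variable $\varphi\in[0,1]$, we have $\mathbb E[\varphi\xi]\le\mathcal I(\mathbb E\varphi)$, because an upper-tail indicator maximizes the left side. Apply this to subsequential joint limits in (B6) and (B8), and then let $C_2\to\infty$. Uniformly in $\lambda\in[0,\ell_0]$,

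$$
p_n'(\lambda)\le\sqrt{(1-\bar\kappa)/2}\ \mathcal I(p_n(\lambda))+o(1).
$$

The functions $p_n$ are uniformly Lipschitz. Any uniform limit $p$ has $p(0)\le\alpha$ and $(\Phi^{-1}\circ p)'\le\sqrt{(1-\bar\kappa)/2}$ almost everywhere on $\{0<p<1\}$. This proves (i) for $\bar\kappa<1$.

Finally let $\bar\kappa\ge1$ and fix $\eta\in(0,1)$. Since $\ell_1\to\infty$, some subset of the indices $j\ge1$ has $\sum\ell_j^{-2}\to1-\eta$. Keep these columns of $\Xi$ and column $0$. The others are independent of them, with a law free of $\lambda$, so we may integrate them out. The resulting test is invariant in the smaller model. Its limiting power is at most $\Phi(\bar\lambda\sqrt{\eta/2}-z_\alpha)$. Let $\eta\to0$. ∎

### B.3 Proofs of Preliminary Propositions

#### B.3.1 Proof of Proposition B1

**Step I. Change of coordinates.** Let $J=I+\Lambda/\sqrt{\bar d}$. Replace $W_i$, $G$ and $u$ by $J^{-1/2}W_i$, $J^{1/2}GJ^{1/2}$ and $J^{-1/2}u$. Then $R_k$ becomes $J^{1/2}R_kJ^{1/2}$, which can only increase its singular values. The sub-Gaussian bounds and admissibility are preserved. The quantities $\kappa(G)$, $x_k$ and $\|y_ky_k^\top\|_S$ are unchanged.

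The new $\Lambda$ has norm at most $\sqrt{\bar d}$. Since $G^{-1}\succeq\Lambda$, we have $G^{1/2}JG^{1/2}\preceq G+\bar d^{-1/2}I$. The new $G$ thus has $\|G\|_F\le C$ and $\operatorname{tr}G^4\le8\nu$, where $\nu$ is the original $\nu(G)$.

Let $\mathcal E_n$ include the event of Lemma B2(ii) in these coordinates. Steps II–IV use these coordinates and do not use Assumption 2.

**Step II. One step of the resolvent.** Write $R=R_{k-1}$, $\Delta^+=\Delta_k+\delta_kS[G]$ and $\Upsilon=R^{1/2}\Delta^+R^{1/2}$. Let $f(x)=1/(1+x)$ for $|x|\le1/2$, and $f(x)=1$ otherwise. Starting from $R_0=G$, redefine

$$
R_k=R^{1/2}f(\Upsilon)R^{1/2}.
$$

This sequence is positive definite. It agrees with the resolvent until the first *large jump*, meaning $\|\Upsilon\|>1/2$. For all $x$,

$$
|f(x)-1+x|\le2x^2,\qquad|f(x)-1+x-x^2|\le6|x|^3 . \tag{B9}
$$

Suppose $\|R\|\le1$, $\|R\|_F\le C$, and the bounds of Lemma B2(ii) hold at step $k$. Then $\operatorname{tr}R\le C\sqrt d$. The matrix $F_k$ is a centered rank-one matrix. By (B14) below, for predictable matrices $B_1,B_2$ and fixed $p$,

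$$
(\mathbb E_{k-1}\|B_1\Delta^+B_2\|_*^p)^{1/p}\le C_p\|B_1\|_F\|B_2\|_F/\sqrt n . \tag{B10}
$$

The same bound holds for $\Delta_k$. In particular, $\|\Upsilon\|$ has conditional $L^p$ norm $O(\sqrt{d/n})$.

Put $Q_k=R_k-R+R\Delta^+R$. By (B9), $\pm Q_k\preceq2R\Delta^+R\Delta^+R$. Hence $\|Q_k\|_*$ and $u^\top Q_ku/|Ru|^2$ have conditional $L^p$ norms $O(\sqrt d/n)$.

The third-order remainder lies between $\pm6\|\Upsilon\|R\Delta^+R\Delta^+R$. By (B10), the matrix $\mathbb E_{k-1}[\|\Upsilon\|\Delta^+R\Delta^+]$ has norm at most $Cd/n^{3/2}\le C\rho/n$. Also, $\|\delta_k^2S[G]RS[G]\|\le Cd/n^2$. Combining these bounds with (B3) gives

$$
\mathbb E_{k-1}R_k-R=R\{\delta_kS[R-G]+\delta_kS'[R]+O_k\}R,\qquad\|O_k\|\le C\rho/n . \tag{B11}
$$

Since $\operatorname{tr}(RS'[R]R)\le C\|R^2\|_F$ by (B1), the nuclear norm of this drift is at most

$$
C\{\|R-G\|_S+(\operatorname{tr}R^4)^{1/2}+\rho\}/n.
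$$

For the martingale increment, use (B2) with $\|RB_lR\|_F^2\le\operatorname{tr}(R^4B_l^2)$ and $\|RB_lR\|_*^2\le\|R\|_F^2\operatorname{tr}(R^2B_l^2)$. Summing over $l$ and including $Q_k$ gives

$$
\mathbb E_{k-1}\|R_k-\mathbb E_{k-1}R_k\|_\circ^2\le C(\operatorname{tr}R^4+\epsilon)/n . \tag{B12}
$$

Finally, with $A=R_k-R$,

$$
\operatorname{tr}R_k^4\le\operatorname{tr}R^4+4\operatorname{tr}(R^3A)+8\|RA\|_F^2+3\|A\|_F^4 .
$$

If also $\|R-G\|_S\le1$, then (B10), (B11) and the bound on $Q_k$ imply

$$
\mathbb E_{k-1}\operatorname{tr}R_k^4\le(1+C/n)\operatorname{tr}R^4+Cd/n^2 . \tag{B13}
$$

**Step III. A stopping argument.** Enlarge the seminorm so that it dominates $\|\cdot\|_S$ and $|\operatorname{tr}(\cdot)|$. Take $U$ from Lemma B3 and put $G'=(G^{-1}+U)^{-1}$, so that $0\preceq G-G'\preceq GUG$. Let $R_k'$ be the sequence started from $G'$. Before a large jump in either sequence,

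$$
(R_k')^{-1}-R_k^{-1}=U-t_kS[G-G']\succeq I .
$$

Thus $R_k'\preceq R_k$ and $\operatorname{tr}R_k^2\le(1+\|R_k\|)\operatorname{tr}(R_k-R_k')$.

Stop both sequences at the first $k$ at which one of the following occurs:

1. The bounds of Lemma B2(ii) fail at step $k+1$.
2. Either sequence makes a large jump.
3. $\operatorname{tr}R_k^4>\zeta^2$.
4. $\|R_k\|_F^2>2\chi(G)+2$ or $\|R_k-G\|_S>1$.

Event 1 does not occur on $\mathcal E_n$. By (B10) with $p=8$, event 2 has probability at most $Cn(d/n)^4\le C\epsilon$. By (B13) and the maximal inequality for nonnegative supermartingales, event 3 has probability at most $C\nu/\zeta^2$. The stopped sequence also satisfies $\mathbb E\operatorname{tr}R_k^4\le C\nu$.

By (B12) and Doob's inequality, the martingale parts of both stopped sequences stay below $\zeta$ in $\|\cdot\|_\circ$, except with probability $C\nu/\zeta^2$. Outside these exceptional events, (B11) gives, up to and including the stopping time,

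$$
\|R_k-G\|_\circ\le\zeta+\frac Cn\sum_{j<k}(\|R_j-G\|_\circ+\zeta+\rho).
$$

Grönwall's inequality yields $\|R_k-G\|_\circ\le C(\zeta+\rho)$. The same argument applies to $R_k'-G'$. Consequently,

$$
\operatorname{tr}R_k^2\le2\operatorname{tr}(G-G')+C(\zeta+\rho)\le2\chi(G)+C(\zeta+\rho).
$$

For small $\zeta_0$ and large $n$, event 4 cannot occur. This proves the four bounds in (a) that hold for all $k$.

**Step IV. Part (b).** Here $\nu\to0$. Step III gives $\max_k\|R_k\|=O_p(\nu^{1/4})$ and $\max_k\|R_k-G\|_S=o_p(1)$. By Step II, the increment of $x_k$ has conditional mean $o_p(1)|R_{k-1}u|^2/n$, uniformly in $k$. Its conditional variance is at most $C|R_{k-1}u|^4/n$.

We have $|R_ku|^2\le\|R_k\|x_k$. Stopping also when $x_k>2x_0$ and applying Doob's inequality proves $\max_k|x_k/x_0-1|=o_p(1)$.

If $\nu=O(x_0^4)$, then $\max_k|y_k|^2\le\max_k\|R_k\|/x_k=O_p(1)$. The drift and the centered terms $u^\top Q_ku$ contribute $o_p(x_0^2)$ in total. Therefore

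$$
\frac{x_0-x_n}{x_0^2}=\sum_k(x_{k-1}/x_0)^2\,y_{k-1}^\top\Delta_ky_{k-1}+o_p(1).
$$

By (B2), the conditional variances sum to $2\sum_k\delta_k\|y_{k-1}y_{k-1}^\top\|_S^2+o_p(1)$. By (B10), the conditional fourth moments sum to $O_p(1/n)$. A martingale array whose conditional variances sum in the limit to a constant, and which satisfies the conditional Lindeberg condition, is asymptotically normal (Hall and Heyde, 1980, Corollary 3.1). Since $x_n/x_0\to_p1$, (b) follows.

**Step V. The Frobenius norm.** Return to the original coordinates, and define $U$ and $G'$ there. Apply the bounds already proved to both $G$ and $G'$. On the resulting event, $\|G\|$ and $\|R_n\|$ are at most $\sqrt\zeta$.

The identity $G-G'=GUG-GUG'UG$ gives $\operatorname{tr}(G-G')=\chi(G)+O(\sqrt\zeta)$ and $(R_n')^{-1}-R_n^{-1}=I+O(\sqrt\zeta)$. Hence

$$
\|R_n\|_F^2=\operatorname{tr}(R_n-R_n')+O(\sqrt\zeta)=\chi(G)+O(\sqrt\zeta+\rho).\qquad∎
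$$

#### B.3.2 Proof of Proposition B2

Pass to a subsequence along which $v$ converges. Choose $a\to\infty$ with $a^4(\lambda_1^{-2}+\epsilon+\rho^2)\to0$. Put $x_0=1/(\lambda_0+a)$ and $G=G_\perp+x_0\Pi$. By Lemma B3, Proposition B1 applies, with $\nu(G)=O(x_0^4)$.

Let $(R_{\perp k},y_k,q_k)$ be the triple of $H_k+t_kS[G]$. Then

$$
R_k=R_{\perp k}+x_ky_ky_k^\top,\qquad x_k=b^\top R_kb=1/(q_k+a).
$$

Uniformly in $k$, Proposition B1 gives

$$
\|R_k\|=O_p(x_0),\quad\|R_k\|_F+|y_k|=O_p(1),\quad x_k/x_0\to_p1,\quad\|R_k-G\|_\circ=o_p(x_0).
$$

**Step I. A finite difference.** Let $U\succeq0$ be nonrandom with bounded norm. Put $\Gamma=\Pi+G_\perp UG_\perp$, $h=x_0/2$ and $G'=G-h\Gamma$. Since $0\prec G'\preceq G$, its resolvent also satisfies $\max_k\|R_k'-G'\|_\circ=o_p(x_0)$. Moreover,

$$
(R_k')^{-1}=R_k^{-1}+\Pi/x_0+h\{(I-\Pi)U(I-\Pi)-t_kS[\Gamma]+o(1)\}.
$$

Apply (B4), noting that adding $\Pi/x_0$ changes only the last entry of a triple. Uniformly in $k$ and in nuclear norm,

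$$
(R_k-R_k')/h=y_ky_k^\top+R_{\perp k}(U-t_kS[\Gamma])R_{\perp k}+o_p(1).
$$

Since $(G-G')/h=\Gamma$, it follows that

$$
\max_k\big\|y_ky_k^\top+R_{\perp k}(U-t_kS[\Gamma])R_{\perp k}-\Gamma\big\|_\circ=o_p(1). \tag{$*$}
$$

**Step II. The variance.** For $t\in[0,1]$, let $\Gamma_t=\sum_{j\ge0}(t\mathcal GS)^j[\Pi]$. Put $\mathcal T=S^{1/2}\mathcal GS^{1/2}$ and $e=S^{1/2}[\Pi]$. The map $\mathcal T$ is positive semidefinite with norm $\kappa$, and $S^{1/2}[\Gamma_t]=(\mathrm{Id}-t\mathcal T)^{-1}e$. In particular, $S[\Gamma_t]$ has bounded norm.

Take $U=tS[\Gamma_t]$ in $(*)$, so that $\Gamma=\Gamma_t$. Then, uniformly in $k$,

$$
\|y_ky_k^\top-\Gamma_t\|_S\le C|t-t_k|+o_p(1).
$$

Using a finite grid of $t$ and then refining it gives

$$
\sum_k\delta_k\|y_{k-1}y_{k-1}^\top\|_S^2=\int_0^1\langle e,(\mathrm{Id}-t\mathcal T)^{-2}e\rangle\,dt+o_p(1).
$$

The integral equals $\langle e,(\mathrm{Id}-\mathcal T)^{-1}e\rangle=v$. Since $1/x_n-1/x_0=q_n-\lambda_0$, Proposition B1(b) gives the normal limit for $q_n$.

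Taking $t=1$ gives $y_n^\top S[\Pi]y_n=v+o_p(1)$. Taking $U=0$ and $k=n$ in $(*)$ gives the remaining seminorm statement. Finally, $S[G]-S[G_\perp]=x_0S[\Pi]$ has vanishing norm. By (B4), all conclusions transfer to the triple of $H+S[G_\perp]$. ∎

#### B.3.3 Proof of Proposition B3

On $\mathcal E_n$, Assumption 2 and Lemma B2(i) give $\langle G,\widehat S[G]\rangle\ge(c_0/2)(\operatorname{tr}G)^2$ for $G\succeq0$. Hence (5) has a positive definite minimizer.

Let $\widehat G$ be any solution. Put $A=\widehat G-R$ and $B=\widehat G^{-1}-R^{-1}$. Then

$$
B=S[A]+E,\qquad\|E\|\le\zeta+C\sqrt\rho+C\epsilon\operatorname{tr}\widehat G .
$$

Let $w=\|\widehat G^{1/2}BR^{1/2}\|_F$. Since $A=-\widehat GBR$, we have $\langle A,B\rangle=-w^2$. Thus

$$
w^2+\|A\|_S^2=-\langle A,E\rangle\le\|E\|\,\|A\|_* .
$$

Here $\|A\|_S\ge\sqrt{c_0}\operatorname{tr}\widehat G-C\sqrt d$ and $\|A\|_*\le\operatorname{tr}\widehat G+C\sqrt d$. The last display therefore forces $\operatorname{tr}\widehat G\le C\sqrt d$, so $\|E\|\le\zeta+C\sqrt\rho$.

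Hölder's inequality for Schatten norms gives

$$
\|A\|_*^2\le\|\widehat G\|_F\|R\|_Fw^2\le C_1(C_1+\|A\|_*)\|E\|\,\|A\|_* .
$$

Once $C_1\|E\|\le1/2$, this yields $\|A\|_*\le2C_1^2\|E\|$. The bound on $B$ follows from (B1). ∎

#### B.3.4 Proof of Proposition B4

Write $\widehat G=\widehat G_0$. By Lemma B2(i), $\widehat T$ differs from the positive semidefinite map $T_{\widehat G}$ by at most $C\epsilon\|\widehat G\|_F^2$ in operator norm. By passing to subsequences, it suffices to treat two cases.

**Case I: $\lambda_0\to\infty$.** Apply Propositions B1 and B3 with $G=\Lambda^{-1}$. They give $\|\widehat G\|=o_p(1)$ and $\|\widehat G\|_F=O_p(1)$. Hence

$$
\widehat\omega\ge1-\langle\widehat P,T_{\widehat G}[\widehat P]\rangle-o_p(1)\ge1-C\|\widehat G\|^2-o_p(1),
$$

and (6) holds w.p.a.1.

**Case II: $\lambda_0=O(1)$.** Take the triple of Proposition B2, and let $r>0$ solve $1/r=q+rv$. Both $r$ and $1/r$ are $O_p(1)$. By (B4), the matrix $R^*=(H+S[G_\perp+r\Pi])^{-1}$ is positive definite w.p.a.1, and in nuclear norm

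$$
R^*=R_\perp-rR_\perp S[\Pi]R_\perp+ryy^\top+o_p(1).
$$

Proposition B2 gives $\|R^*-G_\perp-r\Pi\|_S=o_p(1)$. Proposition B3 then gives $\|\widehat G-R^*\|_*=o_p(1)$.

Consequently $\widehat G=R_\perp+ryy^\top+o_p(1)$ in Frobenius norm, and its second eigenvalue is $o_p(1)$. In nuclear norm, this implies

$$
\widehat G^{1/2}\widehat P\widehat G^{1/2}=ryy^\top+o_p(1),\qquad
\widehat GS[\Pi]\widehat G=R_\perp S[\Pi]R_\perp+r^2v\,yy^\top+o_p(1).
$$

Put $c=r/(1+r^2v)$ and $A=\widehat P-c\,\widehat G^{1/2}S[\Pi]\widehat G^{1/2}$. Since $r-cr^2v=c$, Proposition B2 yields $\|\widehat G^{1/2}A\widehat G^{1/2}-c\Pi\|_S=o_p(1)$. Therefore $(\mathrm{Id}+\widehat T)[A]=\widehat P+o_p(1)$ in Frobenius norm, and

$$
\widehat\omega=\langle\widehat P,A\rangle+o_p(1)=1-crv+o_p(1)=\frac1{1+r^2v}+o_p(1).
$$

It follows that

$$
\frac{2\widehat\omega-1}{\sqrt{2\widehat\omega(1-\widehat\omega)}}=\frac{1/r-rv}{\sqrt{2v}}+o_p(1)=\frac q{\sqrt{2v}}+o_p(1).
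$$

Proposition B2 completes the proof. The fitted direction is asymptotically that of $y$. In the Gaussian model, its squared cosine with $b$ is $1/|y|^2=1-\kappa+o_p(1)$. ∎

### B.4 Proofs of Technical Lemmas

We use the following consequence of Hsu, Kakade and Zhang (2012). If $\|a^\top\xi\|_{\psi_2}\le C_0|a|$ for all $a$, then for every nonrandom matrix $B$ and $p\ge2$,

$$
\big\|\,|B\xi|\,\big\|_{L^p}\le C(\|B\|_F+\sqrt p\,\|B\|). \tag{B14}
$$

#### B.4.1 Proof of Lemma B1

Drop the observation index and fix a unit vector $u$. Put $A(w)=\mathbb E[ZZ^\top(u^\top W)(w^\top W)]$ for nonrandom $w$, so that $\|A(w)\|\le C|w|$. Let

$$
s^2=\sum_j\|A(e_j)\|_F^2=K\,u^\top\Big(\sum_lV_l^2\Big)u .
$$

Define the Euclidean norm $\mathsf n(w)^2=\|A(w)\|_F^2+d|w|^2$. By (B14), $|A(w)Z|$ has $L^{4d}$ norm at most $C\mathsf n(w)$. A $1/2$-net of the $\mathsf n$-sphere has at most $5^d$ points. Hence $\xi=\sup_w|A(w)Z|/\mathsf n(w)$ has $L^{4d}$ norm at most $C$.

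Again by (B14), $\|\mathsf n(W)\|_{L^4}\le C(s+d)$. Hölder's inequality gives

$$
s^2=\mathbb E[(u^\top W)Z^\top A(W)Z]\le\mathbb E\big[|u^\top W|\,|Z|\,\xi\,\mathsf n(W)\big]\le C\sqrt K(s+d).
$$

Since $d\le\sqrt K$, we obtain $s^2\le CK$. ∎

#### B.4.2 Proof of Lemma B2

Let $p$ be the smallest even integer with $p\ge\bar d$. Suppose $\xi_i$ are i.i.d. with $\|\xi_i\|_{L^r}\le Br$ for $2\le r\le p$. Then, for $n'\ge p$,

$$
\Big\|\max_{k\le n'}\Big|\sum_{i\le k}(\xi_i-\mathbb E\xi_i)\Big|\Big\|_{L^p}\le CB\sqrt{n'p}. \tag{B15}
$$

To see this, use Doob's inequality, symmetrize, expand the $p$th power, and compare term by term with a sum of Laplace variables.

**Part (i).** The bound on $\widehat\Sigma$ follows from (B15) and a net.

The map $\widehat S$ is an average of two-sample statistics over all splits of the sample into halves. By Jensen's inequality, it suffices to bound the $L^p$ norm of the maximal error for one split $(I_1,I_2)$. For unit $u,w$, the statistic is

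$$
\frac1{|I_1|K}\sum_{i\in I_1}(u^\top W_i)^2Z_i^\top\widehat\Psi Z_i,\qquad
\widehat\Psi=\frac1{|I_2|}\sum_{j\in I_2}(w^\top W_j)^2Z_jZ_j^\top .
$$

Given the second half, (B14) shows that (B15) applies with $B=C(\operatorname{tr}\widehat\Psi+p\|\widehat\Psi\|)/K$. The conditional mean and $\operatorname{tr}\widehat\Psi/K$ are averages over $I_2$ to which (B15) applies with a constant in place of $B$.

By Jensen's inequality, the $L^p$ norm of $\|\widehat\Psi\|$ is at most its value for a sample of size $m'=\lfloor m/2\rfloor$. For that sample,

$$
\|\widehat\Psi\|\le\max_j(w^\top W_j)^2\cdot\Big\|\frac1{m'}\sum_jZ_jZ_j^\top\Big\| .
$$

The two factors have $L^{2p}$ norms $O(p+\log m)=O(p)$ and $O(K/m)$, by the standard sub-Gaussian bounds (Vershynin, 2010). Hence $\|B\|_{L^p}\le C(1+p^2/m)\le C$.

The error for fixed $u,w$ thus has $L^p$ norm at most $C\sqrt{p/n}$. Maximizing over two $1/4$-nets costs a factor $C9^{2d/p}\le C$. Markov's inequality and the spectral decomposition prove (i).

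**Part (ii).** Fix unit $u,u'$ and a $K\times K$ matrix $\Psi$ with $\|\Psi\|\le C$. Expand $(N_ku)^\top\Psi N_ku'$ into three terms.

The initial term is at most $Cn^2\|M\|^2\le C\epsilon nK$ in absolute value.

The diagonal term is $\sum_{i<k}(F_iu)^\top\Psi F_iu'$. By (B15) with $B=CK$, it stays within $C\epsilon nK$ of its mean, except with probability $e^{-C_3p}$. Here $C_3$ can be any prescribed constant.

The remaining term is the martingale

$$
\sum_{i<k}\{(N_iu)^\top\Psi F_iu'+(F_iu)^\top\Psi N_iu'\}.
$$

Stop it when $\|N_i\|^2$ first exceeds $C_4nK$. Its increments are conditionally sub-exponential with norm at most $C\sqrt{C_4nK}$. By Bernstein's maximal inequality, its absolute value stays below $C\sqrt{C_4}\,\epsilon nK$, except with probability $2e^{-C_3p}$.

Apply these bounds with $\Psi=I$ and $\Psi=\mathbb E[F_1ww'^\top F_1^\top]$, for $u,u',w,w'$ in a $1/8$-net. A union bound and multilinearity extend them to all unit vectors. The choice $\Psi=I$ shows that, for large $C_4$ and $n$, the stopping never occurs on this event.

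For the second choice, $\Psi$ differs from $\mathbb E[Z_1Z_1^\top(w^\top W_1)(w'^\top W_1)]$ by a bounded rank-one matrix. Thus

$$
\mathbb E[(F_1u)^\top\Psi F_1u']=K\sum_l(u^\top V_lu')(w^\top V_lw')+O(1).
$$

We conclude that

$$
\frac{\mathbb E_{k-1}[(N_ku)^\top F_kw\cdot(N_ku')^\top F_kw']}{(n-1)^2K}
=\frac{\delta_k}2\sum_l(u^\top V_lu')(w^\top V_lw')+O(\epsilon/n).
$$

Taking $w=u$ and $w'=u'$ proves (B2) for rank-one matrices, and hence in general. Taking $A=B=(uw^\top+wu^\top)/2$ in (B2) proves (B3) for $ww^\top$, and hence in general. ∎

#### B.4.3 Proof of Lemma B3

The map $T_G$ has the same nonzero eigenvalues as $B\mapsto S^{1/2}[G\,S^{1/2}[B]\,G]$. Thus

$$
\kappa(G)=\sup\{\operatorname{tr}(GAGA):A=S^{1/2}[B],\ \|B\|_F=1\}.
$$

Each such $A$ satisfies $|u^\top Au|\le\|uu^\top\|_S\le C$ for unit $u$. This gives monotonicity, homogeneity and both upper bounds on $\kappa$. The lower bound follows from $\langle G,T_G[G]\rangle=\|G^2\|_S^2\ge c_0\|G\|_F^4$.

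The upper bound on $\chi$ is immediate. Since $T_G$ is self-adjoint and preserves the semidefinite cone, it has a top eigenvector $B\succeq0$ with $\|B\|_F=1$. Then

$$
\kappa(G)=\|G^{1/2}BG^{1/2}\|_S^2\le C\langle G,B\rangle^2,\qquad\chi(G)\ge\frac{\langle G,B\rangle^2}{1-\kappa(G)}.
$$

Finally, take $U=G^{-1/2}\big(\sum_{j\ge0}T_G^j[G]\big)G^{-1/2}$. ∎

### B.5 Proof of the Proposition in Section A

Let $\theta=\sum_{j\ge1}\lambda_j^{-1}$, which tends to infinity. Choose $a\to\infty$ with $a=o(\theta)$. Apply Proposition B1 with $G=(\Lambda+a\Pi)^{-1}$ and $u=b$. The vector $y_n$ satisfies $|y_n|\ge1$ and

$$
y_n^\top R_n^{-1}y_n=1/x_n=(\lambda_0+a)(1+o_p(1))=o_p(\theta).
$$

By Assumption 2, $R_n^{-1}=H+a\Pi+S[G]\succeq H+c_0\theta I$. Hence $y_n^\top Hy_n/|y_n|^2\le-(c_0-o_p(1))\theta$. Since $\|\widehat\Sigma-I\|=o_p(1)$, we obtain $J_n\to-\infty$ in probability. ∎
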